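# A Short Convergence Proof for Decentralized Nonconvex-Strongly-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for `DREAM`, the decentralized stochastic minimax method of Chen, Ye and Luo. The method finds an $\epsilon$-stationary point with $\mathcal O(\kappa^3\epsilon^{-3})$ stochastic first-order oracle (SFO) calls online, $\mathcal O(N+\sqrt N\kappa^2\epsilon^{-2})$ calls offline, and $\tilde{\mathcal O}(\kappa^2\epsilon^{-2})$ communication rounds. We write each agent's update as an inexact centralized step from the network mean. Jensen's inequality then transfers a single-machine descent lemma to the network, constraints included, and leaves one residual to bound. We also make explicit a condition on the initial mixing that the published statement omits.

## 1 Introduction

Consider $m\ge2$ networked agents that jointly solve

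$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y} f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i(x,y)\triangleq\mathbb E[F_i(x,y;\xi_i)],
$$

where $\mathcal Y\subseteq\mathbb R^{d_y}$ is nonempty, closed and convex, and $f$ is strongly concave in $y$. In the *offline* case each $\xi_i$ is uniform on $n$ values, and $N=mn$. The general case is called *online*. The aim is to make the gradient of $P(x)\triangleq\max_{y\in\mathcal Y}f(x,y)$ small.

On one machine, Lin et al. (2020) analyzed two-timescale gradient descent ascent, and Luo et al. (2020) lowered its oracle cost by variance reduction. Chen, Ye and Luo (2024), hereafter CYL, obtained the same oracle cost over a network with `DREAM`. Their proof uses a four-part Lyapunov function with a recursion for each part. Its longest step is the descent lemma, which carries consensus errors through the projection of every agent.

Later papers study other algorithms. Mancino-Ball et al. (2023) allow regularizers on both variables, using Lagrange multipliers and new Lyapunov functions. Cai et al. (2025) treat unconstrained problems through a transformed recursion. We know of no other proof of the theorem of CYL.

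Our proof rests on three observations.

- **Descent can be proved on one machine.** Every local update equals a centralized step from the mean with a perturbed gradient. The centralized descent inequality is convex in the new point, so it survives averaging.
- **One residual suffices.** The perturbation contains the sampling, tracking and consensus errors. We bound it by triangle inequalities in a single norm, so no Lyapunov weights need balancing.
- **One variance recursion suffices.** The estimation errors of different agents are exactly uncorrelated.

Table 1 compares the two arguments.

*Table 1: Two proofs of the same guarantee.*

| | CYL | This paper |
|---|---|---|
| Potential | $\Psi$ plus three weighted errors | $\Psi$ alone |
| Descent calculation | per agent, with consensus terms | one machine |
| Variance recursions | two | one |
| Extra $2/p$ iterations | used | optional |

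Several ingredients are borrowed. The potential $\Psi$ is the one in CYL and goes back to Yang et al. (2020, 2022). The variance recursion is that of `PAGE` (Li et al., 2021), and CYL already gain a factor $1/m$ from independent sampling. Jakovetić et al. (2014) and Ye et al. (2023) view multi-consensus methods as inexact centralized ones. Closing a loop of sequence norms is the small-gain argument of Nedić et al. (2017). CYL apply Jensen's inequality to $f(x,\cdot)$, and Chen, Cao and Scutari (2024) use a nonconvex version for gradient tracking. Our contribution is the exact reduction in Lemma 3.2 and the resulting short proof.

**Notations.** A bold letter $\mathbf a$ is a matrix whose row $\mathbf a(i)$ belongs to agent $i$. A single vector is identified with the matrix of $m$ copies of it. We write $\bar a$ for the mean row and $\tilde{\mathbf a}=\mathbf a-\bar a$ for the deviation. For a matrix and for a random sequence, respectively, put

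$$
|\mathbf a|^2\triangleq\frac1m\sum_{i=1}^m\|\mathbf a(i)\|^2,\qquad
\|\mathbf a_t\|_T^2\triangleq\frac1T\sum_{t=0}^{T-1}\mathbb E|\mathbf a_t|^2 .
$$

Both are $L^2$ norms, and $|\tilde{\mathbf a}|\le|\mathbf a-v|$ for every vector $v$. We let $z=(x,y)$ and $\mathcal Z=\mathbb R^{d_x}\times\mathcal Y$, and $\Pi$ denotes Euclidean projection. The matrix $\nabla\mathbf f(\mathbf z)$ has rows $\nabla f_i(\mathbf z(i))$.

## 2 Assumptions and Preliminaries

We work under the hypotheses of CYL.

**Assumption 2.1.** $P^*\triangleq\inf_xP(x)>-\infty$.

**Assumption 2.2.** $\mathbb E\|\nabla F_i(z;\xi_i)-\nabla F_i(z';\xi_i)\|^2\le L^2\|z-z'\|^2$ for all $z,z'\in\mathbb R^{d_x+d_y}$.

**Assumption 2.3.** Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$. We put $\kappa\triangleq L/\mu$.

**Assumption 2.4.** $\mathbb E\nabla F_i(z;\xi_i)=\nabla f_i(z)$. In the online case, also $\mathbb E\|\nabla F_i(z;\xi_i)-\nabla f_i(z)\|^2\le\sigma^2$ for some $\sigma>0$.

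**Assumption 2.5.** The mixing matrix $W$ is supported on the network, and is symmetric, doubly stochastic, irreducible and positive semidefinite. Its spectral gap is $\delta\triangleq1-\lambda_2(W)$.

In particular, $f_i$ and $f$ are $L$-smooth, and $\kappa\ge1$.

The routine $\mathtt{FastMix}(\mathbf a,K)$ of Liu and Morse (2011) starts from $\mathbf a^{(-1)}=\mathbf a^{(0)}=\mathbf a$ and returns $\mathbf a^{(K)}$, where

$$
\mathbf a^{(k+1)}=(1+\eta_a)W\mathbf a^{(k)}-\eta_a\mathbf a^{(k-1)},\qquad \eta_a=\Big(1+\sqrt{1-\lambda_2^2(W)}\Big)^{-1}.
$$

**Proposition 2.1** (Ye et al., 2023, Proposition 1). *`FastMix` preserves the mean row, and $|\tilde{\mathbf a}^{(K)}|\le\rho(K)|\tilde{\mathbf a}|$, where $\rho(K)\triangleq c_1(1-c_2\sqrt\delta)^K$, $c_1=\sqrt{14}$ and $c_2=1-1/\sqrt2$.*

We also use two standard facts, whose proofs are recalled in Appendix A.

**Proposition 2.2.** *Let $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$.*

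*(a) $P$ is $2\kappa L$-smooth, with $\nabla P(x)=\nabla_xf(x,y^*(x))$.*

*(b) For $0<\eta\le1/L$, the map $y\mapsto\Pi_{\mathcal Y}(y+\eta\nabla_yf(x,y))$ is $(1-\eta\mu)$-Lipschitz and fixes $y^*(x)$.*

## 3 The Proposed Analysis

### 3.1 Method Overview

Let $\Lambda(u,v)\triangleq(-\gamma\eta u,\eta v)$ collect the two stepsizes. `DREAM` starts all agents at a point $\bar z_0\in\mathcal Z$. A *refresh* of agent $i$ is the mean of $b'$ fresh stochastic gradients in the online case, and the exact local gradient in the offline case.

The method takes $\mathbf g_0(i)$ to be a refresh at $\bar z_0$ and sets $\mathbf s_0=\mathtt{FastMix}(\mathbf g_0,K_0)$. For $t=0,\dots,T-1$ it performs three steps, with all random draws independent.

1. Set $\mathbf z_{t+1}=\mathtt{FastMix}(\Pi_{\mathcal Z}(\mathbf z_t+\Lambda\mathbf s_t),K)$, where $\Pi_{\mathcal Z}$ and $\Lambda$ act on each row.
2. Draw a shared $\zeta_t\sim\mathrm{Bernoulli}(p)$. If $\zeta_t=1$, let $\mathbf g_{t+1}(i)$ be a refresh at $\mathbf z_{t+1}(i)$. Otherwise draw $\omega_t(i)\sim\mathrm{Bernoulli}(q)$ and set
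$$
\mathbf g_{t+1}(i)=\mathbf g_t(i)+\frac{\omega_t(i)}{bq}\sum_{j=1}^b\big(\nabla F_i(\mathbf z_{t+1}(i);\xi_{i,j})-\nabla F_i(\mathbf z_t(i);\xi_{i,j})\big).
$$
3. Obtain $\mathbf s_{t+1}$ by applying `FastMix` to $\mathbf s_t+\mathbf g_{t+1}-\mathbf g_t$, with $K'$ rounds if $\zeta_t=1$ and $K$ rounds otherwise.

The output $x_{\rm out}$ is uniform over the $\mathbf x_t(i)$ with $0\le t<T$ and $1\le i\le m$.

Throughout, we use the published values

$$
\begin{gathered}
\eta=\frac1{48L},\qquad\gamma=\frac1{1152\kappa^2},\qquad
b'=\begin{cases}\lceil32\sigma^2/(\gamma m\epsilon^2)\rceil,&\text{online},\\ n,&\text{offline},\end{cases}\\
\beta\triangleq\sqrt{b'/m},\qquad b=\lceil\beta\rceil,\qquad q=\frac\beta b,\qquad p=\frac{\beta}{\beta+b'},\\
K=\left\lceil\frac{5\log(c_1(m/b'+1))}{c_2\sqrt\delta}\right\rceil,\qquad
K'=\left\lceil\frac{5\log(c_1m)}{c_2\sqrt\delta}\right\rceil .
\end{gathered}\tag{1}
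$$

They give $\rho(K)\le c_1^{-4}(1+\beta^{-2})^{-5}$ and $\rho(K')\le c_1^{-4}m^{-5}$. We need only the weaker bounds

$$
\rho(K)\le\frac{\min\{1,\sqrt\beta\}}{10},\qquad\rho(K')\le\frac1{10\sqrt m}.\tag{2}
$$

### 3.2 A Single Residual

A centralized step from $z$ with gradient error $r$ leads to the point

$$
\mathcal T(z,r)\triangleq\Pi_{\mathcal Z}\big(z+\Lambda(\nabla f(z)+r)\big).
$$

We express the consensus error in gradient units and count it as part of the gradient error:

$$
\mathbf c_t\triangleq\Lambda^{-1}\tilde{\mathbf z}_t,\qquad
\mathbf r_t\triangleq\mathbf s_t-\nabla f(\bar z_t)+\mathbf c_t .
$$

Then $\mathbf z_t+\Lambda\mathbf s_t=\bar z_t+\Lambda(\nabla f(\bar z_t)+\mathbf r_t)$, and therefore

$$
\Pi_{\mathcal Z}\big(\mathbf z_t(i)+\Lambda\mathbf s_t(i)\big)=\mathcal T(\bar z_t,\mathbf r_t(i)).\tag{3}
$$

Thus all agents step from the same point. We measure progress by

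$$
\Psi(z)\triangleq P(x)-P^*+\tfrac18\big(P(x)-f(z)\big),
$$

which is nonnegative on $\mathcal Z$. We also write

$$
\Psi_0\triangleq\Psi(\bar z_0),\qquad \nu^2\triangleq\gamma\epsilon^2/32,\qquad H^2\triangleq\mathbb E|\tilde{\mathbf g}_0|^2 .
$$

### 3.3 Convergence Analysis

The first lemma involves neither the network nor randomness.

**Lemma 3.1.** *For $z\in\mathcal Z$ and any $r$, the point $z^+=\mathcal T(z,r)$ satisfies*

$$
\Psi(z^+)+2L\|z^+-z\|^2\le\Psi(z)-\frac{\gamma\eta}2\|\nabla P(x)\|^2+\frac\eta8\|r\|^2 .
$$

The left side is a convex function of $z^+$. By (3), the inequality passes to the network with the same constants.

**Lemma 3.2.** *Along every run of `DREAM`, we have $\bar z_t\in\mathcal Z$, $|\mathbf c_{t+1}|\le|\mathbf r_t|/10$, and*

$$
\Psi(\bar z_{t+1})+2L\|\bar z_{t+1}-\bar z_t\|^2\le\Psi(\bar z_t)-\frac{\gamma\eta}2\|\nabla P(\bar x_t)\|^2+\frac\eta8|\mathbf r_t|^2 .
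$$

The residual is in turn controlled by the movement of the mean.

**Lemma 3.3.** *If $\rho(K_0)^2H^2\le\gamma\epsilon^2T/16$, then*

$$
\|\mathbf r_t\|_T\le4\big(\nu+L\|\bar z_{t+1}-\bar z_t\|_T\big).
$$

These lemmas yield the main theorem of CYL.

**Theorem 3.1.** *Let $\epsilon>0$. Run `DREAM` with the parameters (1) and any integers $T\ge1$, $K_0\ge0$ such that*

$$
T\ge\frac{16\Psi_0}{\gamma\eta\epsilon^2},\qquad\rho(K_0)^2H^2\le\frac{\gamma\epsilon^2T}{16}.\tag{4}
$$

*Then $\mathbb E\|\nabla P(x_{\rm out})\|\le\epsilon$. The method makes at most $mb'+3T\sqrt{mb'}$ SFO calls in expectation and uses $K_0+\mathcal O(T\log m/\sqrt\delta)$ communication rounds.*

*In particular, for all sufficiently small $\epsilon$, the published values*

$$
T=\left\lceil\frac{16\Psi_0}{\gamma\eta\epsilon^2}+\frac2p\right\rceil,\qquad
K_0=\left\lceil\frac{\log(16c_1/(\gamma m\epsilon^2))}{c_2\sqrt\delta}\right\rceil\tag{5}
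$$

*satisfy (4) and give the SFO complexity*

$$
\begin{cases}\mathcal O(\kappa^2\sigma^2\epsilon^{-2}+\kappa^3L\sigma\epsilon^{-3}),&\text{online},\\
\mathcal O(mn+\sqrt{mn}\,\kappa^2L\epsilon^{-2}),&\text{offline},\end{cases}
$$

*and the communication complexity $\mathcal O(\kappa^2L\epsilon^{-2}\log m/\sqrt\delta)$. As in CYL, these orders treat $\Psi_0$ as a constant.*

**Remark 3.1.** CYL state (5) without restricting $\epsilon$ or $H$. Appendix B shows that a restriction is necessary, and that their proof tacitly uses one that implies ours. For arbitrary $\epsilon$, the second condition in (4) holds with

$$
K_0=\left\lceil\frac{\log\big(1+4c_1H/(\epsilon\sqrt{\gamma T})\big)}{c_2\sqrt\delta}\right\rceil .
$$

Since $\gamma\epsilon^2T\ge768L\Psi_0$, this value stays bounded as $\epsilon\to0$ whenever $\Psi_0>0$.

## 4 Conclusion and Future Work

The guarantee for `DREAM` follows from a centralized descent inequality, Jensen's inequality and one residual bound. The argument also shows that the term $2/p$ in the iteration count can be dropped. Identity (3) does not depend on how $\mathbf s_t$ is produced, so it would be natural to try the same reduction with other estimators and with multi-loop methods.

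## A Some Standard Facts

*Proof of Proposition 2.2.* (a) This is Lemma 4.3 of Lin et al. (2020). We recall the argument to show that $\mathcal Y$ may be unbounded. For $y=y^*(x)$ and $y'=y^*(x')$, strong concavity and the two optimality conditions give

$$
\mu\|y'-y\|^2\le\langle\nabla_yf(x',y')-\nabla_yf(x,y'),y'-y\rangle,
$$

so $\|y'-y\|\le\kappa\|x'-x\|$. The difference $P(x')-P(x)$ lies between $f(x',y)-f(x,y)$ and $f(x',y')-f(x,y')$. Both equal $\langle\nabla_xf(x,y),x'-x\rangle+\mathcal O(\|x'-x\|^2)$. This gives the gradient formula, and hence the Lipschitz constant $(1+\kappa)L\le2\kappa L$.

(b) The function $\phi(y)=\frac12\|y\|^2+\eta f(x,y)$ is convex, and $\phi-\frac{1-\eta\mu}2\|\cdot\|^2$ is concave. Such a function has a $(1-\eta\mu)$-Lipschitz gradient (Nesterov, 2018, Theorem 2.1.5). The map in question is $\Pi_{\mathcal Y}\circ\nabla\phi$, and projection is nonexpansive. The fixed-point property is the optimality condition for $y^*(x)$. ∎

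## B Discussions on the Initial Mixing

The value of $K_0$ in (5) ignores how much the local gradients differ, so it cannot serve for all instances at a fixed $\epsilon$. Take $m=2$, $n=1$, $\mathcal Y=\mathbb R$, $W=\frac12\mathbf 1\mathbf 1^\top$, $\bar z_0=0$, $\epsilon=1$ and

$$
f_{1}(x,y)=\tfrac12(x^2-y^2)+Hx,\qquad f_{2}(x,y)=\tfrac12(x^2-y^2)-Hx .
$$

Here $P(x)=x^2/2$, and nothing in (1) or (5) depends on $H$. On a vector of mean zero, $k$ rounds of `FastMix` act as multiplication by $(-1/2)^{\lceil k/2\rceil}$. The output is drawn from time $t=1$ with probability $1/T$, so

$$
\mathbb E\|\nabla P(x_{\rm out})\|\ge\frac{\gamma\eta H}{T}\,2^{-\lceil K_0/2\rceil-\lceil K/2\rceil}.
$$

This exceeds $\epsilon$ for large $H$.

The final estimate in the proof of CYL contains, in our notation, the term $4\rho(K_0)^2H^2/\gamma$, and needs it to be at most $\epsilon^2$. That requirement implies the second condition in (4), because (5) gives $T\ge2/p\ge4$.

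## C The Proof of Lemma 3.1

Write $\nabla f(z)+r=(u,v)$ and $z^+-z=\eta h$, so that $h=(-\gamma u,w)$ with $w=(y^+-y)/\eta$. Abbreviate $\nabla P=\nabla P(x)$ and $y^*=y^*(x)$.

The point $y^+$ is within $\eta\|r\|$ of the exact projected ascent step. Proposition 2.2(b) therefore gives

$$
\|y-y^*\|\le\eta\|h\|+\eta\|r\|+(1-\eta\mu)\|y-y^*\|,
$$

that is, $\mu\|y-y^*\|\le\|h\|+\|r\|$. Consequently,

$$
\|u-\nabla P\|^2\le\big(\|r\|+L\|y-y^*\|\big)^2\le8\kappa^2\big(\|r\|^2+\|h\|^2\big).
$$

By the smoothness of $P$, together with $9\kappa L\eta\gamma\le\frac12$ and $36\kappa^2\gamma=\frac1{32}$,

$$
\begin{aligned}
\frac9\eta\big(P(x^+)-P(x)\big)
&\le\frac{9\gamma}2\big(\|u-\nabla P\|^2-\|\nabla P\|^2-\|u\|^2\big)+9\kappa L\eta\gamma^2\|u\|^2\\
&\le\tfrac1{32}\big(\|r\|^2+\|h\|^2\big)-4\gamma\|\nabla P\|^2-4\gamma\|u\|^2 .
\end{aligned}\tag{6}
$$

Since $y\in\mathcal Y$, the projection inequality $\langle y+\eta v-y^+,y-y^+\rangle\le0$ holds. It says that $\langle v,w\rangle\ge\|w\|^2$. By the smoothness of $f$,

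$$
\begin{aligned}
\frac1\eta\big(f(z)-f(z^+)\big)
&\le\langle r-(u,v),h\rangle+\tfrac1{96}\|h\|^2\\
&\le\tfrac12\|r\|^2+\big(\tfrac12+\tfrac1{96}\big)\|h\|^2+\gamma\|u\|^2-\|w\|^2 .
\end{aligned}\tag{7}
$$

Add (6) and (7), and use $8\Psi=9P-f-8P^*$. Since $3\gamma\|u\|^2+\|w\|^2\ge\|h\|^2$ and $\frac1{32}+\frac12+\frac1{96}\le\frac23$, we obtain

$$
\frac8\eta\big(\Psi(z^+)-\Psi(z)\big)\le-4\gamma\|\nabla P\|^2+\|r\|^2-\tfrac13\|h\|^2 .
$$

Multiply by $\eta/8$ and note that $\eta\|h\|^2/24=2L\|z^+-z\|^2$. ∎

## D The Proof of Lemma 3.2

Mixing preserves means, so (3) gives

$$
\bar z_{t+1}=\frac1m\sum_{i=1}^m\mathcal T(\bar z_t,\mathbf r_t(i))\in\mathcal Z .
$$

The function $-f+\frac L2\|\cdot\|^2$ is convex by smoothness. So is $P+\frac L2\|\cdot\|^2$, as a maximum of convex functions. Hence $\Psi+\frac{5L}8\|\cdot\|^2$ is convex, and so is $\Psi+2L\|\cdot-\bar z_t\|^2$. Apply Lemma 3.1 to each pair $(\bar z_t,\mathbf r_t(i))$ and average. Jensen's inequality gives the descent claim.

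Next, let $\mathbf a(i)=\Lambda^{-1}\mathcal T(\bar z_t,\mathbf r_t(i))$. Mixing commutes with the scaling $\Lambda^{-1}$, so $\mathbf c_{t+1}$ is the deviation of $\mathtt{FastMix}(\mathbf a,K)$. The map $r\mapsto\Lambda^{-1}\mathcal T(\bar z_t,r)$ is nonexpansive, being a translation in the $x$-block and a rescaled projection in the $y$-block. By (2),

$$
|\mathbf c_{t+1}|\le\tfrac1{10}|\tilde{\mathbf a}|\le\tfrac1{10}\big|\mathbf a-\Lambda^{-1}\mathcal T(\bar z_t,0)\big|\le\tfrac1{10}|\mathbf r_t| .\qquad∎
$$

## E The Proof of Lemma 3.3

Put $\mathbf e_t=\mathbf g_t-\nabla\mathbf f(\mathbf z_t)$ and

$$
R=\|\mathbf r_t\|_T,\qquad D=\|\bar z_{t+1}-\bar z_t\|_T,\qquad A=\nu+L\|\mathbf z_{t+1}-\mathbf z_t\|_T .
$$

These numbers are finite, since Assumptions 2.2 and 2.4 give all iterates finite second moments by induction.

**The estimator.** Define $\mathbf w_t$ by $\mathbf e_{t+1}=(1-\zeta_t)\mathbf e_t+\mathbf w_t$. Condition on $\zeta_t$ and on all draws before iteration $t$, which fixes $\mathbf e_t$ and $\mathbf z_{t+1}$. The rows of $\mathbf w_t$ are then independent and centered, and the conditional expectation $\mathbb E_t$ satisfies

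$$
\mathbb E_t|\mathbf w_t|^2\le\begin{cases}m\nu^2,&\zeta_t=1,\\ L^2|\mathbf z_{t+1}-\mathbf z_t|^2/\beta,&\zeta_t=0.\end{cases}\tag{8}
$$

Indeed, a refresh has variance at most $\sigma^2/b'\le m\nu^2$ online and zero offline. If $\zeta_t=0$ and $X$ is one sampled gradient difference of agent $i$, then

$$
\mathbb E_t\|\mathbf w_t(i)\|^2=\frac{\mathbb E_t\|X\|^2+(b-1)\|\mathbb E_tX\|^2}{\beta}-\|\mathbb E_tX\|^2\le\frac{\mathbb E_t\|X\|^2}\beta
$$

because $b-1<\beta=bq$. Assumption 2.2 now gives (8).

For $i\ne j$, the quantity $\mathbb E\langle\mathbf e_t(i),\mathbf e_t(j)\rangle$ starts at zero and is multiplied by $1-p$ at each step. It therefore vanishes, and $\mathbb E\|\bar e_t\|^2=\mathbb E|\mathbf e_t|^2/m$. Moreover, (8) and the identity $(1-p)/\beta=pm$ give

$$
\mathbb E|\mathbf e_{t+1}|^2-m\nu^2\le(1-p)\big(\mathbb E|\mathbf e_t|^2-m\nu^2\big)+pmL^2\,\mathbb E|\mathbf z_{t+1}-\mathbf z_t|^2 .
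$$

Unroll this from $\mathbb E|\mathbf e_0|^2\le m\nu^2$ and average over $t$, using $\sum_{k\ge0}p(1-p)^k=1$. The result is

$$
\|\mathbf e_t\|_T\le\sqrt m\,A,\qquad\|\bar e_t\|_T\le A.\tag{9}
$$

**The tracker.** Let $\rho_t=\rho(K')$ if $\zeta_t=1$, and $\rho_t=\rho(K)$ otherwise. Since

$$
\mathbf g_{t+1}-\mathbf g_t=\nabla\mathbf f(\mathbf z_{t+1})-\nabla\mathbf f(\mathbf z_t)+\mathbf w_t-\zeta_t\mathbf e_t,
$$

Proposition 2.1 and (2) give

$$
|\tilde{\mathbf s}_{t+1}|\le\frac{|\tilde{\mathbf s}_t|}{10}+\frac{L|\mathbf z_{t+1}-\mathbf z_t|}{10}+\rho_t|\mathbf w_t|+\frac{|\mathbf e_t|}{10\sqrt m}.
$$

Each of the last three terms has $\|\cdot\|_T$-norm at most $A/10$. This follows, in order, from the definition of $A$, from (2) with (8), and from (9). The hypothesis gives $\mathbb E|\tilde{\mathbf s}_0|^2/T\le2\nu^2$. Hence

$$
\|\tilde{\mathbf s}_t\|_T\le\sqrt2\,\nu+\|\tilde{\mathbf s}_{t+1}\|_T\le\big(\sqrt2+\tfrac3{10}\big)A+\tfrac1{10}\|\tilde{\mathbf s}_t\|_T,
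$$

so $\|\tilde{\mathbf s}_t\|_T\le2A$.

**The residual.** Mixing preserves means, so $\bar s_t=\bar g_t$ by induction. Thus

$$
\mathbf r_t=\tilde{\mathbf s}_t+\bar e_t+\frac1m\sum_{i=1}^m\big(\nabla f_i(\mathbf z_t(i))-\nabla f_i(\bar z_t)\big)+\mathbf c_t .
$$

Lemma 3.2 and $\mathbf c_0=0$ give $\|\mathbf c_t\|_T\le R/10$. As $L|\tilde{\mathbf z}_t|\le|\mathbf c_t|/48$, they also bound both $L\|\tilde{\mathbf z}_t\|_T$ and $L\|\tilde{\mathbf z}_{t+1}\|_T$ by $R/480$. The triangle inequality now yields

$$
R\le2A+A+\frac R{480}+\frac R{10},\qquad A\le\nu+LD+\frac R{240}.
$$

Therefore $R\le3(\nu+LD)+R/4$, which is the claim. ∎

## F The Proof of Theorem 3.1

**Accuracy.** Keep $R$ and $D$ as above, and let $G=\|\nabla P(\bar x_t)\|_T$. Sum Lemma 3.2 over $t<T$, take expectations and multiply by $8/(\eta T)$. Since $\Psi(\bar z_T)\ge0$, condition (4) gives

$$
4\gamma G^2+768L^2D^2\le\tfrac12\gamma\epsilon^2+R^2 .
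$$

Lemma 3.3 gives $2R^2\le2\gamma\epsilon^2+64L^2D^2$. Adding the two inequalities, we get

$$
4\gamma G^2+R^2\le\tfrac52\gamma\epsilon^2 .
$$

Hence $G\le0.8\epsilon$ and, as $\gamma\le1/1152$, $R\le0.1\epsilon$. Finally, $P$ is $2\kappa L$-smooth and $\|\tilde{\mathbf x}_t\|_T\le\gamma\eta\|\mathbf c_t\|_T\le\gamma\eta R$, so

$$
\mathbb E\|\nabla P(x_{\rm out})\|\le\big(\mathbb E\|\nabla P(x_{\rm out})\|^2\big)^{1/2}\le G+2\kappa L\gamma\eta R\le G+R\le\epsilon .
$$

**Cost.** Initialization takes $mb'$ SFO calls. An agent with $\omega_t(i)=0$ makes no call, so an iteration takes $m(pb'+2(1-p)\beta)\le3m\beta=3\sqrt{mb'}$ calls in expectation. It also takes $\mathcal O(K+K')=\mathcal O(\log m/\sqrt\delta)$ rounds. This proves the first part.

**The published values.** For small $\epsilon$, the value of $K_0$ in (5) is positive and gives $\rho(K_0)\le\gamma m\epsilon^2/16$. Thus (4) holds once $\gamma m^2\epsilon^2H^2\le16T$. This is true for all small $\epsilon$, because $H^2\le|\nabla\mathbf f(\mathbf z_0)|^2+\sigma^2$, with $\sigma^2$ omitted offline.

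Since $1/p=1+\sqrt{mb'}$, we have $T=\mathcal O(\kappa^2L\epsilon^{-2}+\sqrt{mb'})$. The expected number of SFO calls is therefore

$$
\mathcal O\big(mb'+\sqrt{mb'}\,\kappa^2L\epsilon^{-2}\big).
$$

Offline, $mb'=mn$. Online, $mb'\le64\sigma^2/(\gamma\epsilon^2)=\mathcal O(\kappa^2\sigma^2\epsilon^{-2})$ as soon as $\epsilon^2\le32\sigma^2/(\gamma m)$. These give the two SFO bounds. Both $\sqrt{mb'}$ and $K_0$ are $o(\epsilon^{-2})$ as $\epsilon\to0$, which gives the communication bound. ∎
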